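\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Model Based Bootstrap for Interval Censored Data without the Working Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smoothed model based bootstrap for the nonparametric maximum likelihood estimator under mixed case interval censoring. Its pointwise confidence intervals are shown to be asymptotically exact, with coverage error $O(n^{-c})$ for some $c>0$. The inspection times must have bounded intensities and cover the support of the event time. They need not be separated, their intensities need not be continuous, and no limit distribution is assumed. Beyond the current status model, this bootstrap had been justified only for case 2 censoring, and only under Groeneboom's working hypothesis. We also show that this hypothesis is false under the local conditions with which it was posed. There is a case 2 model with a uniform event time and a continuous inspection density in which the estimator does not attain the conjectured rate $(n\log n)^{1/3}$. The bootstrap intervals remain valid in that model.
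\end{abstract}

\section{Introduction}

Panel studies of infection or organ failure seldom record the time of the event. Each subject is examined on a few occasions, and the analyst learns only which two successive examinations enclose the event. A basic request in such a study is a confidence interval for the probability that the event has occurred by a given time.

In the {\it mixed case} model the event time $X$ has distribution function $F$ and is independent of the inspection times $0<T_1<\cdots<T_K$, whose number $K$ may be random. The inspections cut the time axis into $K+1$ intervals, which we call {\it cells}. For each of $n$ independent subjects we observe the inspection times and the cell $I_i=(L_i,R_i]$ containing $X_i$. The nonparametric maximum likelihood estimator (NPMLE) $\tilde F_n$ maximizes
$$
\mathbb F\mapsto \sum_{i=1}^n\log\{\mathbb F(R_i)-\mathbb F(L_i)\}
$$
over all distribution functions. We want a confidence interval for $F(t_0)$.

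When $K\equiv1$ (current status data), $n^{1/3}\{\tilde F_n(t_0)-F(t_0)\}$ converges in distribution to a multiple of $\mathbb C=\arg\min_r\{\mathbb Z(r)+r^2\}$, where $\mathbb Z$ is two-sided Brownian motion \citep{GW92}. \cite{G96} obtained the same type of limit for $K\equiv2$ under smoothness conditions, provided that $T_2-T_1$ is bounded away from zero. Without this separation, \cite{G91} derived a limit at rate $(n\log n)^{1/3}$ for one step of the iterative convex minorant algorithm started at the true $F$. His {\it working hypothesis} is that the NPMLE has the same limit. \cite{B99} attained this rate with a histogram estimator, and \cite{GG99} treated smooth functionals of the NPMLE. The conjecture itself is listed as open by \cite{G25}. For random $K$, consistency was proved by \cite{SY00}.

The lack of a limit theory has shaped the available confidence intervals. \cite{SB07} replace the likelihood by a pseudolikelihood, and \cite{CHK24} take a fiducial approach. \cite{SX15} keep the NPMLE and use a {\it model based bootstrap}: the inspection times are held fixed and new responses are drawn from a smoothed NPMLE. They prove consistency for current status data; see also \cite{GH18}. For $K\equiv2$ their argument assumes the working hypothesis, and for the mixed case their evidence is numerical.

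In Section~\ref{sec:mixed} we prove that this bootstrap, with a boundary correction in the smoothing step, is valid for the NPMLE itself in the mixed case model. One theorem covers separated and non-separated inspections, imposes no smoothness on their law, and gives a polynomial bound on the coverage error. In Section~\ref{sec:case2} we construct a counterexample to the working hypothesis that satisfies the assumptions of this theorem. Thus the bootstrap works in models where the conjectured limit gives intervals that miss the target. All proofs are in the Appendix.

Our argument compares the bootstrap sample directly with a sample from $F$. Replacing a limit theorem by a coupling and an anti-concentration bound follows the strategy of \cite{CCK14}. The comparison exploits the sign pattern of the likelihood equations, which appears as an $M$-matrix property in \cite{GG99}. We use it through the truncation method of De Giorgi and Stampacchia; see \cite{DKP16} for that method in nonlocal equations. The counterexample involves the gap between a cumulative sum process and its convex minorant, studied for regression by \cite{DT03}.

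\section{Mixed case interval censoring}\label{sec:mixed}

\subsection{A sufficient condition for the consistency of the bootstrap}

Suppose that $F$ has support $[0,M]$, and fix $t_0\in(0,M)$. Inspections at or after $M$ do not affect the NPMLE on $[0,M)$. We discard them, allow $K=0$, and end the last cell at $M$. We use the version of the NPMLE that jumps only at the points $R_i$. Our assumptions are the following.

\begin{itemize}
\item[(A1)] $F$ has a density $f$ that is bounded away from zero and infinity on $[0,M]$.
\item[(A2)] $K$ is bounded. The measures $P(K\ge1,T_1\in dt)$, $P(K\ge1,T_K\in dt)$ and $\sum_kP(k<K,T_k\in ds,T_{k+1}\in dt)$ have bounded densities $g_0(t)$, $g_1(t)$ and $h(s,t)$. The sum $g_0+g_1$ is bounded away from zero on $[0,M]$.
\end{itemize}

For example, (A2) holds if $K\geq 1$ is bounded and, given $K$, the inspections are an ordered sample from a density bounded away from zero and infinity on $[0,M]$. In general $h$ may vanish on all, part or none of the diagonal, and may be discontinuous everywhere.

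Let $\mathbf T_n$ denote all the inspection times, which we call the {\it design}. For a distribution function $G$ on $[0,M]$, put
$$
H_{n,G}(x)=P_G\{\tilde F_n(t_0)-G(t_0)\le x\mid \mathbf T_n\},
$$
where the event times are drawn from $G$. The model based bootstrap estimates $H_{n,F}$ by $H_{n,F_n}$ for some estimator $F_n$. We compare these conditional laws in the Kolmogorov distance, so no rate of convergence has to be specified.

\begin{theorem}\label{thm:general}
Assume (A1) and (A2), and let $\eta>0$. There are $c,C>0$ such that, for all designs outside a set of probability at most $Cn^{-c}$,
$$
\sup_G\ \sup_x|H_{n,G}(x)-H_{n,F}(x)|\le Cn^{-c},
$$
and no jump of $H_{n,F}$ exceeds $Cn^{-c}$. The first supremum is over all distributions on $[0,M]$ whose density is uniformly within $n^{-\eta}$ of $f$.
\end{theorem}

The constants depend only on $t_0$, $M$, $\eta$ and the bounds in (A1) and (A2). In particular, the inspection law may change with $n$.

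\subsection{Consistency of the smoothed bootstrap}

Let $k$ be a continuously differentiable symmetric density supported on $[-1,1]$, and put $k_b(t)=k(t/b)/b$. We use the smoothed NPMLE of \cite{GJW10} with reflection at the boundary. It is the distribution $\check F_n$ on $[0,M]$ with density
$$
\check f_n(t)=\int\{k_{b_n}(t-s)+k_{b_n}(t+s)+k_{b_n}(t+s-2M)\}\,d\tilde F_n(s).
$$
Write $q_p^*$ for the $p$th quantile of $H_{n,\check F_n}$.

\begin{theorem}\label{thm:smle}
Assume (A1) and (A2), and let $f$ be H\"older continuous on $[0,M]$. Let the bandwidth, which may depend on the data, satisfy $n^{-1/3+\beta}\le b_n\le n^{-\beta}$ for some $\beta>0$. Then for some $c>0$, uniformly in $\alpha\in(0,1)$,
$$
P\big\{\tilde F_n(t_0)-q^*_{1-\alpha/2}\le F(t_0)\le\tilde F_n(t_0)-q^*_{\alpha/2}\big\}=1-\alpha+O(n^{-c}).
$$
\end{theorem}

The range includes the bandwidth $n^{-1/5}$ used by \cite{SX15}. The exponent $c$ delivered by our proof is small, and we have not tried to optimize it. Inspection laws that are discrete or singular, such as visits at a fixed spacing, are not covered.

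\section{Interval censoring, case 2}\label{sec:case2}

Let $K\equiv2$, and let $h$ be the density of $(T_1,T_2)$. Suppose that $f$ is positive and continuous near $t_0$, and that $h$ is positive and continuous near $(t_0,t_0)$. The working hypothesis asserts that
\begin{equation}\label{eq:conj}
(n\log n)^{1/3}\{\tilde F_n(t_0)-F(t_0)\}\rightarrow\kappa\,\mathbb C
\end{equation}
in distribution, where $\kappa$ depends only on $f(t_0)$ and $h(t_0,t_0)$. See \cite{G91}, \citet[Conjecture 3.1]{G13} and \citet[Section 3]{SX15}. These conditions turn out not to guarantee any rate faster than $n^{1/3}$.

\begin{theorem}\label{thm:false}
Let $F$ be uniform on $[0,1]$, and let $r_n/n^{1/3}\to\infty$. There is a continuous density $h$ on $\{0\le s\le t\le3\}$ with the following properties.
\begin{itemize}
\item[(i)] Condition (A2) holds, and $h$ is a positive polynomial on $\{1/5<s\le t<2/5\}$.
\item[(ii)] Along a subsequence of sample sizes, $r_n|\tilde F_n(t_0)-F(t_0)|\to\infty$ in probability for almost every $t_0\in(1/5,2/5)$.
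\end{itemize}
\end{theorem}

Taking $r_n=(n\log n)^{1/3}$ disproves \eqref{eq:conj}. Along the subsequence, an interval based on \eqref{eq:conj} has coverage tending to zero, even if $\kappa$ is known. The bootstrap interval has coverage tending to $1-\alpha$, by Theorem~\ref{thm:smle}.

The idea of the construction is as follows. Where the information $D(t)$ supplied by the inspections varies, the monotonicity constraint creates a bias proportional to $n^{-2/3}D'(t)$. This is negligible for smooth $D$. A continuous $D$, however, can oscillate on scales only slightly longer than $n^{-1/3}$. We place such oscillations far from $t_0$ and link one of their phases to the neighborhood of $t_0$, through subjects inspected in both regions. The bootstrap keeps the inspection times and so reproduces the transmitted bias. The example does not contradict \eqref{eq:conj} under global smoothness assumptions on $h$.

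\section{Appendix: Proof of Theorems}

The change of time $t\mapsto F(t)$ preserves (A2), so we take $M=1$ and $F(t)=t$. We drop the subscript from $\tilde F_n$. Write $\|\cdot\|$ for the supremum norm and $V(\cdot)$ for total variation, and put
$$
\lambda=\log n,\quad \delta=n^{-1/3},\quad\bar\delta=\delta\lambda^4,\quad B=n^{\gamma},\quad m(t)=\frac1{t(1-t)}.
$$
The small number $\gamma>0$ is fixed in Section~\ref{sec:proofmain}. Throughout, $n$ is large, $c$ and $C$ are positive constants that may change from line to line, and $x\lessapprox y$ means $x\le\lambda^Cy$. An event holds {\it with overwhelming probability} (w.o.p.) if, for any prescribed $r$, it fails with probability $O(n^{-r})$ for a suitable choice of its constants.

\subsection{Preliminary bounds}

A cell is {\it outer} if 0 or 1 is one of its end points, and {\it inner} otherwise. If $\mu$ is the mean measure of the cells of one subject, the $I_i$ are independent with law $|I|\,\mu(dI)$. For $I=(l,r]$ and a function $\phi$, write
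$$
\phi(I)=\phi(r)-\phi(l),\qquad\langle I\rangle=\max(|I|,\delta).
$$
In particular, $\one_J(I)=\one_J(r)-\one_J(l)$. If $\phi(0)=\phi(1)=0$, the values $\phi(I)$ over the cells of a subject telescope to zero.

The intensity of inspections at $t$ equals both $g_0(t)+\int_0^th(s,t)\,ds$ and $g_1(t)+\int_t^1h(t,s)\,ds$. Hence $g_0\ge c$ near 0 and $g_1\ge c$ near 1, and almost everywhere
\begin{equation}\label{eq:mass}
g_0(t)/t+g_1(t)/(1-t)\ge c\,m(t).
\end{equation}
The first order conditions for the NPMLE say that the function
$$
s(x)=n-\sum_i\frac{\one\{x\in I_i\}}{\tilde F(I_i)}
$$
is nonnegative and vanishes at every jump of $\tilde F$. For right continuous $\phi$ of bounded variation with $\phi(0)=\phi(1)=0$, we have
\begin{equation}\label{eq:score}
\sum_i\frac{\phi(I_i)}{\tilde F(I_i)}=-\int s\,d\phi .
\end{equation}

\begin{lemma}\label{lem:count}
Consider the sets $Q=\{(l,r]:l\in E_1,\ r\in E_2,\ z_1<r-l\le z_2\}$, where $E_1$ and $E_2$ are unions of at most $j$ intervals. W.o.p., for all $j\ge1$ and all such $Q$, the number $\mathcal N(Q)$ of cells in $Q$ satisfies
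$$
\tfrac12E\mathcal N(Q)-Cj\lambda\le\mathcal N(Q)\le2E\mathcal N(Q)+Cj\lambda .
$$
The same holds for the number of observed intervals in $Q$.
\end{lemma}

\begin{proof}
We may assume $j\le n$. Treat the points 0 and 1 separately, and round $z_1,z_2$ and all other end points inwards and outwards to multiples of $n^{-2}$. This changes the mean by $O(j/n)$ and leaves at most $n^{Cj}$ sets. Each subject contributes a bounded amount, so Bernstein's inequality and a union bound apply.
\end{proof}

Call the design {\it regular} if the bounds for cells hold. Then, for an interval $J\subset(0,1)$ with $|J|\ge\delta/B$ and for $z\ge\delta$,
\begin{equation}\label{eq:regular}
\begin{gathered}
\#\{\text{inner cells of length}\le z\text{ with an end point in }J\}\le Cn|J|z,\\
cn|J|\le\#\{\text{outer cells with an end point in }J\}\le Cn|J|.
\end{gathered}
\end{equation}
Summing over dyadic lengths, the inner cells with an end point in $J$ satisfy $\sum1/\langle I\rangle\le Cn|J|\lambda$.

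Next let $w_1,w_2\ge0$ have bounded variation and vanish at 0 and 1. Write $w_1=\int_0^\infty\one\{w_1>y\}\,dy$, and likewise for $w_2$. The number of components of $\{w_1>y\}$ has integral at most $V(w_1)$. Applying Lemma~\ref{lem:count} to the level sets therefore gives
\begin{equation}\label{eq:layer}
\begin{split}
\sum_{z_1<|I_i|\le z_2}w_1(L_i)w_2(R_i)\le{}& Cnz_2\iint_{z_1<y-x\le z_2}w_1(x)w_2(y)\,dx\,dy\\
&+C\lambda\{\|w_1\|V(w_2)+\|w_2\|V(w_1)\}.
\end{split}
\end{equation}
This holds for all $w_1,w_2$ at once, so they may depend on the data.

\begin{lemma}\label{lem:apriori}
Fix a regular design and a distribution $G$ on $[0,1]$ with density between $1/2$ and $3/2$. Let the $I_i$ be independent, with $|P(I_i=I)/G(I)-1|\le\delta$ for each cell $I$ of subject $i$. Then, w.o.p.,
\begin{itemize}
\item[(i)] $\|\tilde F-G\|\le\delta\lambda^3$;
\item[(ii)] for all $x\in[1/(2B),1-1/(2B)]$ we have $s(x)\lessapprox m(x)/\delta$, and $1/\tilde F(I_i)\lessapprox m(x)/\langle I_i\rangle$ whenever $x$ is an end point of $I_i$.
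\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $u=\tilde F-G$, $b=\delta\lambda$ and $A=b\lambda^2$, and suppose that $a=\sup u>A$. Choose $t$ with $u(t)>a-b$, and let $E=\{x\le t:\tilde F(x)>\tilde F(t)-b\}$. This set has $\tilde F$-mass at least $b$. It lies in $[t-4b,t]$ because $u\le a$.

Call an inner cell {\it tiny} if its length is at most $12b$, and put
$$
S(x)=s(x)+\sum_{I_i\text{ tiny}}\frac{\one\{x\in I_i\}}{\tilde F(I_i)}\ge0 .
$$
The integral $\int_ES\,d\tilde F$ is at most the number of tiny $I_i$ meeting $E$. By \eqref{eq:regular} and Bernstein's inequality, this number is w.o.p.\ at most $Cnb^3$, wherever $t$ lies. Thus $S(x)\le Cnb^2$ for some $x\in E$. On $J=[x,t+b)\subset(0,1)$ we have $u>a-3b$, and hence $1-G\ge A/2$. It follows that
\begin{equation}\label{eq:barrier}
-Cnb^2\le S(t+b)-S(x)=\sum_{I_i\text{ not tiny}}\frac{\one_J(I_i)}{\tilde F(I_i)}\le\sum_i\omega_J(I_i).
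\end{equation}
Here, with $q=G(I)$,
$$
\omega_J(I)=\begin{cases}
\one_J(I)/q+6b|\one_J(I)|/q^2,& I\text{ inner and not tiny},\\
1/(q+A/2),& I=(0,r],\ r\in J,\\
-1/q-A/(2q^2),& I=(l,1],\ l\in J,
\end{cases}
$$
and $\omega_J(I)=0$ otherwise.

Given the design, there are $O(n^2)$ possible functions $\omega_J$ on the cells. Fix one, and let $\Gamma$ be the sum of $A/(q+A)$ over the outer cells with an end point in $J$. Then $\Gamma\ge cnbA=cnb^2\lambda^2$. By telescoping and \eqref{eq:regular}, the last sum in \eqref{eq:barrier} has mean at most $-\Gamma/2+Cnb^2\lambda$. Its variance is at most $C(nb\lambda+\Gamma/A)\le C\lambda\Gamma/A$, and its terms are bounded by $C/b$. By Bernstein's inequality it exceeds $-\Gamma/4$ with probability at most $\exp(-c\lambda^5)$. So w.o.p.\ \eqref{eq:barrier} is impossible, and $\sup u\le A$. The mirror image of this argument gives $\inf u\ge-A$.

(ii) Now call a cell tiny if its length is at most $\bar\delta$, and define $S$ accordingly. Let $x\in[1/(4B),1-1/(4B)]$. By (i), $[x,x+\bar\delta]$ has $\tilde F$-mass at least $\bar\delta/4$. As above, it contains a point $y$ with $S(y)\lessapprox1/\delta$. With $J=[x,y)$, part (i) gives
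$$
|S(y)-S(x)|\le\Big|\sum_{|I_i|>\bar\delta}\frac{\one_J(I_i)}{G(I_i)}\Big|+C\bar\delta\sum_{|I_i|>\bar\delta}\frac{|\one_J(I_i)|}{|I_i|^2}.
$$
For fixed $J$, the first sum has mean $O(n\bar\delta^2)$ by telescoping, and variance $\lessapprox n\delta m(x)$. The second term has mean $\lessapprox m(x)/\delta$. Each subject contributes at most $C/\delta$ to either term. Bernstein's inequality and a union bound give $S(x)\lessapprox m(x)/\delta$. This proves the bounds for $s$ and for tiny intervals. For the other intervals use (i).
\end{proof}

\begin{lemma}\label{lem:jump}
Let $\rho=\delta B^{-1/8}$. For a sample from $F$, the probability that $\tilde F$ jumps in $[t_0-\rho,t_0+\rho]$ is $O(n^{-c})$.
\end{lemma}

\begin{proof}
In this proof we do not condition on the design. Put $b=\delta B^{-1/16}$, $W=[t_0-\rho,t_0+b]$ and $\sigma_0=\delta^{-1}B^{-3/64}$. Consider the $I_i$ with an end point in $W$. By Lemma~\ref{lem:apriori}, they satisfy
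$$
|1/\tilde F(I_i)-1/|I_i||\lessapprox\delta/(|I_i|\langle I_i\rangle).
$$
The sum of the right sides has mean at most $Cnb\delta\lambda$. By Markov's inequality, the sum of the left sides is at most $\sigma_0$ with probability $1-O(n^{-c})$.

Up to an error $O(b+nb^3)$ in total variation, these intervals form a Poisson process in which no interval has both end points in $W$. For this process, $\sum_i\one_J(I_i)/|I_i|$ has independent increments in $J\subset W$. Its mean is $O(nb^2)=o(\sigma_0)$, by telescoping. Let $Z(J)$ be its centered version. If $\tilde F$ jumps at $x\in W$, then $s(x)=0$, and \eqref{eq:score} gives
\begin{equation}\label{eq:persist}
Z([x,y))\ge-2\sigma_0\quad\text{for all }y\in W,\ y>x .
\end{equation}

Let $v=n|J|$ be large. The jumps of $Z$ in $J$ have size at least one. The expected number of size at most $C$ is at least $cv$, and the expected number of size above $z$ is at most $Cv/z^2$. Let $Q_1$ and $Q_2$ be the sums of the squared jumps of size at most $\sqrt v$ and above $\sqrt v$, respectively. Then
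$$
cv\le EQ_1\le Cv\lambda,\qquad \mathrm{Var}\,Q_1\le vEQ_1,\qquad EQ_2^{3/4}\le Cv^{3/4}.
$$
By the Marcinkiewicz--Zygmund inequality, the $L_1$ and $L_{3/2}$ norms of $Z(J)$ are both comparable to $(EQ_1)^{1/2}$. Write $\sigma(J)=E|Z(J)|$. The negative part of $Z(J)$ has mean $\sigma(J)/2$, so H\"older's inequality gives
$$
P\{Z(J)\le-\sigma(J)/4\}\ge c_1>0 .
$$

Starting at $t_0+\rho$, choose consecutive intervals $J_j$ with $\sigma(J_j)=16^j\sigma_0$. Since $\sqrt{nb}/\sigma_0=B^{1/64}$, at least $c\lambda$ of them fit in $W$. Define
$$
Y_0=2+\sup_{|x-t_0|\le\rho}\frac{Z([x,t_0+\rho))}{\sigma_0},\qquad Y_j=\frac{Y_{j-1}}{16}+\frac{Z(J_j)}{\sigma(J_j)} .
$$
Doob's inequality gives $EY_0\le C$. By \eqref{eq:persist}, a jump in $[t_0-\rho,t_0+\rho]$ forces all the $Y_j$ to be nonnegative.

Put $C_1=4/c_1$. Given $Y_{j-1}=y\ge0$, the mean of $(C_1+Y_j)\one\{Y_j\ge0\}$ is at most $C_1-3+y/16$ if $y\le2$, and at most $C_1+9y/16$ if $y>2$. In both cases it is at most $(1-c)(C_1+y)$. Iterating $c\lambda$ times proves the lemma.
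\end{proof}

\subsection{Proofs of Theorems \ref{thm:general} and \ref{thm:smle}}\label{sec:proofmain}

Put
$$
N=B^\nu,\qquad\ell_j=\delta N^j,\qquad\epsilon=N^{-14},\qquad a_*=\delta B^{-1/2}.
$$
The factors $B^C$ below arise only from the bound $m\le CB$ and from powers of $\lambda$, so their exponents do not depend on $\nu$ or $\gamma$. We fix $\nu$ much larger than these exponents. We then take $\gamma$ so small that $\epsilon\ge\max(\delta,n^{-\eta/2})$.

Given the design, we compare a sample $(I_i)$ from $F$ with a second sample $(I_i')$. Its cell probabilities $q_i(I)$ are of one of two kinds.
\begin{itemize}
\item[(a)] $q_i(I)=G(I)$, where the density of $G$ is within $\epsilon$ of 1. In this case put $\Sigma(\phi)=0$.
\item[(b)] $G=F$ and $q_i(I)=\int_I(1+\psi_i)$, where
$$
\psi_i(x)=\theta\sum_{k:\,T_{i,k}\in J_0}(\one\{x\le T_{i,k}\}-T_{i,k}),
$$
$\theta=\delta B^{-1/4}$ and $J_0=[t_0-\bar\delta,t_0+\bar\delta]$. In this case put $\Sigma(\phi)=\theta\sum_{T_{i,k}\in J_0}\phi(T_{i,k})$.
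\end{itemize}
Case (a) is the bootstrap. Case (b) is a small tilt that will give anti-concentration. Primes refer to the second sample, and
$$
d=(\tilde F-F)-(\tilde F'-G).
$$

\begin{lemma}\label{lem:couple}
Outside a set of designs of probability $O(n^{-c})$, which does not depend on $G$, the samples can be coupled so that the following holds with conditional probability $1-O(n^{-c})$. In case (a), $|d(t_0)|\le2a_*$. In case (b), $d(t_0)<-2a_*$.
\end{lemma}

\begin{proof}
By Markov's inequality we may restrict to regular designs for which the events in Lemmas~\ref{lem:count} and~\ref{lem:jump} behave as stated, with conditional failure probability $O(n^{-c})$. Couple the subjects independently, with $P(I_i=I_i'=I)=\min\{|I|,q_i(I)\}$. We work on the event that the counts of the first sample obey Lemma~\ref{lem:count}, that $\tilde F$ has no jump within $\rho$ of $t_0$, and that Lemma~\ref{lem:apriori} holds for both samples. Then $d(0)=d(1)=0$, $\|d\|\le\bar\delta$, and the variation of $d$ on any interval $J$ is at most $C(|J|+\bar\delta)$. Write
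$$
v=G-F,\qquad\mathcal C=\{i:I_i=I_i'\},\qquad\kappa_i=\frac1{\tilde F(I_i)\tilde F'(I_i)}\quad(i\in\mathcal C).
$$

{\it Step 1: the difference of the likelihood equations.}
Let $t\in\mathcal I=[1/B,1-1/B]$ and $W=[t-\ell_3,t+\ell_3]$. A {\it test function} is a right continuous $\phi\ge0$ that vanishes outside $W$ and has $\|\phi\|\le\bar\delta$ and $V(\phi)\le C\ell_3$. Let $\omega(I)=\min(1,\ell_4^2/|I|^2)$ if $I$ has an end point in $W$, and $\omega(I)=0$ otherwise. Put
$$
\Omega_t=\sum_{i\notin\mathcal C}\{\omega(I_i)+\omega(I_i')\}.
$$
By Lemma~\ref{lem:count}, both $\sum_i\omega(I_i)$ and the sum of $|I|\omega(I)$ over all cells are at most $B^Cn\ell_3\ell_4^2=B^CN^{11}$. Hence $E\Omega_t\le B^CN^{-3}$. By the inequalities of Bernstein and Markov, we may assume that $\Omega_t\le C\lambda$ for all $t\in\mathcal I$ and that $\Omega_{t_0}\le1/N$.

We claim that w.o.p., for all $t\in\mathcal I$ and all test functions,
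\begin{equation}\label{eq:diff}
\sum_{i\in\mathcal C}\kappa_i\,d(I_i)\phi(I_i)+\Sigma(\phi)=\int(s-s')\,d\phi+O\{B^C(\Omega_t+1/N)\}.
\end{equation}
To prove this, subtract \eqref{eq:score} from its primed version and separate the term
$$
\Xi(\phi)=\sum_{|I_i'|>\ell_4}\frac{\phi(I_i')}{G(I_i')}-\sum_{|I_i|>\ell_4}\frac{\phi(I_i)}{|I_i|}.
$$
The remaining coefficients of $\phi(I_i)$ and $\phi(I_i')$ are given by
$$
r(I)=\frac1{\tilde F(I)}-\frac{\one\{|I|>\ell_4\}}{|I|},\qquad r'(I)=\frac1{\tilde F'(I)}-\frac{\one\{|I|>\ell_4\}}{G(I)}.
$$
By Lemma~\ref{lem:apriori}, on observed intervals with an end point in $W$ these are bounded by $B^C\omega(I)/\delta$. So the subjects outside $\mathcal C$ contribute $O(B^C\Omega_t)$. For $i\in\mathcal C$,
$$
r'(I_i)-r(I_i)=\kappa_i\,d(I_i)-v(I_i)\Big\{\kappa_i-\frac{\one\{|I_i|>\ell_4\}}{|I_i|G(I_i)}\Big\}.
$$
Since $|v(I)|\le\epsilon|I|$, the last term is bounded by $B^C\epsilon\,\omega(I_i)/\delta$ whenever $\phi(I_i)\ne0$. Its total contribution is $O(B^CN^{-3})$.

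For an interval $J\subset W$, $\Xi(\one_J)$ is a sum of independent terms bounded by $C/\ell_4$, with total variance at most $B^C\epsilon n\ell_3$. Apply Bernstein's inequality to all such $J$ and integrate against $d\phi$. The centered linear functional $\Xi-E\Xi$ is then bounded on all test functions by
$$
B^C\ell_3\{(\epsilon n\ell_3)^{1/2}+1/\ell_4\}\le B^C/N .
$$
In case (a), $E\Xi=0$. In case (b), $(E\Xi)(\phi)$ is the sum of $\psi_i\phi(I)$ over the cells longer than $\ell_4$; note that $\psi_i$ is constant on each cell of subject $i$. The sum over all cells telescopes to $\Sigma(\phi)$. The omitted cells contribute at most $C\theta\bar\delta n\ell_3\ell_4\le1/N$. This proves \eqref{eq:diff}.

\smallskip
{\it Step 2: an energy inequality.}
For $a_*\le a\le\bar\delta$ put $w=(d-a)_+$. Let $A(a)$ be the largest average of $w$ over a subinterval of $\mathcal I$ of length $\ell_2$. Call an inner interval {\it short} if its length is at most $\ell_2$, and {\it long} otherwise. Sums over short or long intervals below run over $i\in\mathcal C$.

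For $x\in W$, splitting the following integral into its parts inside and outside $\mathcal I$ gives
$$
\int_{|y-x|>\ell_2}\frac{w(y)}{|y-x|}\,dy\le C\lambda\, m(t)\{A(a)+\bar\delta/B\}.
$$
Long intervals have $\kappa_i\le C/|I_i|^2$. Apply \eqref{eq:layer} to each dyadic range $z<|I_i|\le2z$ with $z\ge\ell_2$, restricting $w$ to points within $\ell_3+2z$ of $t$. The remainder for this range is $\lessapprox\delta(\ell_3+z)/z^2\le2/N$. So every test function satisfies
\begin{equation}\label{eq:long}
\begin{split}
&\sum_{\rm long}\kappa_i\{\phi(L_i)w(R_i)+\phi(R_i)w(L_i)\}\\
&\qquad\le C\lambda\,m(t)\{A(a)+\bar\delta/B\}\,n\!\int\!\phi+B^C/N .
\end{split}
\end{equation}

Let $\chi$ equal one on $[t-\ell_3/2,t+\ell_3/2]$, vanish outside $W$, and be linear in between. We use $\phi=\chi^2w$ in \eqref{eq:diff}. As measures, $dw=\vartheta\,(d\tilde F-d\tilde F'+dv)$ with $0\le\vartheta\le1$. Moreover,
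$$
(s-s')(d\tilde F-d\tilde F')=-s'\,d\tilde F-s\,d\tilde F'\le0 .
$$
Lemma~\ref{lem:apriori}(ii) and Young's inequality therefore give
$$
\int(s-s')\,d\phi\le\frac{B^C}{\delta}\Big\{\epsilon\ell_3+\frac1{\ell_3}\int\chi w\Big\}\le\frac n\lambda\int\chi^2w^2+\frac{B^C}{N^3}.
$$
On the left of \eqref{eq:diff}, $\Sigma(\phi)\ge0$. We bound the other terms from below according to the type of interval.

An outer interval with end point $x\in W$ contributes $\kappa_i\,d(x)\phi(x)\ge0$, and $\kappa_i\ge c/|I_i|^2$. Use this lower bound for $\kappa_i$ and add the outer $I_i$ with $i\notin\mathcal C$, at a cost of at most $C\Omega_t$. Now apply the lower bound of Lemma~\ref{lem:count} to the level sets of $\chi^2w(a+w)$, and use \eqref{eq:mass}. The outer intervals contribute at least
$$
c\,m(t)\,n\int\chi^2w(a+w)-B^C(\Omega_t+1/N).
$$

A long interval $I=(l,r]$ has $d(I)\phi(I)\ge-\phi(l)w(r)-\phi(r)w(l)$, so \eqref{eq:long} applies.

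For a short interval we use
$$
d(I)\phi(I)\ge w(I)\phi(I)=\{(\chi w)(I)\}^2-w(l)w(r)\chi(I)^2 .
$$
Lemma~\ref{lem:apriori}(ii) gives $\kappa_i\chi(I_i)^2\le B^C/\ell_3^2$. By \eqref{eq:layer}, the subtracted terms total at most
$$
B^C\ell_3^{-2}\Big\{n\ell_2^2\int_{t-2\ell_3}^{t+2\ell_3}w^2+\delta\ell_3\Big\}.
$$

Suppose now that $A(a)\le a/\lambda^2$. Then $\lambda\{A(a)+\bar\delta/B\}=o(a)$, so the outer intervals absorb the first term on the right of \eqref{eq:long}. We obtain
\begin{equation}\label{eq:energy}
\sum_{\rm short}\kappa_i\{(\chi w)(I_i)\}^2+n\int\chi^2w^2\le B^C\Big\{\frac n{N^2}\int_{t-2\ell_3}^{t+2\ell_3}w^2+\Omega_t+\frac1N\Big\}.
\end{equation}
Since $w\le\bar\delta$, the right side is at most $B^CN$ for every $t\in\mathcal I$. By the Cauchy--Schwarz inequality,
$$
A(a)\le\{B^CN/(n\ell_2)\}^{1/2}\le B^C\delta N^{-1/2}\le a/(2\lambda^2).
$$
Thus the supposition implies a strictly stronger bound. The function $A$ is continuous and $A(\bar\delta)=0$, so the supposition holds for all $a\in[a_*,\bar\delta]$.

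From now on take $a=a_*$ and $t=t_0$. We have shown that $n\int w^2\le B^CN$ over $[t_0-2\ell_3,t_0+2\ell_3]$. Substituting this into \eqref{eq:energy} gives
\begin{equation}\label{eq:local}
\sum_{\rm short}\kappa_i\{(\chi w)(I_i)\}^2+n\int\chi^2w^2\le B^C/N .
\end{equation}
In case (a), $\Sigma=0$, and the same argument applies with $-d$ in place of $d$.

\smallskip
{\it Step 3: case (a).}
Recall that $\tilde F$ is constant on $[t_0-\rho,t_0+\rho]$. If $d(t_0)>2a_*$, the monotonicity of $\tilde F'$ gives $w\ge a_*-\epsilon\rho\ge a_*/2$ on $[t_0-\rho,t_0]$. Then $n\int\chi^2w^2\ge B^{-9/8}/4$, contradicting \eqref{eq:local}. The possibility $d(t_0)<-2a_*$ is excluded in the same way, using $-d$ and $[t_0,t_0+\rho]$.

\smallskip
{\it Step 4: case (b).}
Suppose that $d(t_0)\ge-2a_*$. Let $x$ be the last jump of $\tilde F$ before $t_0$, and let $y$ be the first jump of $\tilde F'$ after $t_0$. Then
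$$
[t_0-\rho,t_0]\subset[x,y)\subset J_0,\qquad d\ge-2a_*\text{ on }[x,y).
$$
Take $\phi=\delta\one_{[x,y)}$ in \eqref{eq:diff}. Since $s(x)=s'(y)=0$, we have $\int(s-s')\,d\phi\le0$. By \eqref{eq:regular}, $\Sigma(\phi)\ge c\delta\theta n\rho=cB^{-3/8}$. Hence
\begin{equation}\label{eq:push}
cB^{-3/8}\le\delta\sum\kappa_i\{d(z_i)-d(x_i)\}+B^C/N .
\end{equation}
The sum is over those $i\in\mathcal C$ for which $I_i$ has one end point $x_i$ in $[x,y)$ and the other, $z_i$, outside.

For these intervals, Lemmas~\ref{lem:count} and~\ref{lem:apriori} give $\sum\kappa_i\lessapprox\delta^{-2}$. Also
$$
d(z_i)-d(x_i)\le3a_*+\{w(z_i)-w(x_i)\}_+ .
$$
The term $3a_*$ contributes $\lessapprox B^{-1/2}$ to \eqref{eq:push}. The other term vanishes for outer intervals. For long intervals it contributes $\lessapprox B^{-1/2}$, by \eqref{eq:long}. For short intervals $\chi=1$ at both end points, so it contributes at most $B^CN^{-1/2}$, by \eqref{eq:local} and the Cauchy--Schwarz inequality. These bounds contradict \eqref{eq:push}.
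\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Fix a design as in Lemma~\ref{lem:couple}. In case (b), the Kullback--Leibler divergence of the second sample from the first is at most
$$
\sum_i\int\psi_i^2\le C\theta^2n\bar\delta=C\lambda^4B^{-1/2}.
$$
By Pinsker's inequality, $\tilde F'(t_0)$ and $\tilde F(t_0)$ have laws within $O(n^{-c})$ in total variation. Yet $\tilde F'(t_0)>\tilde F(t_0)+2a_*$ with probability $1-O(n^{-c})$. Therefore
\begin{equation}\label{eq:anti}
H_{n,F}(x+2a_*)\le H_{n,F}(x)+Cn^{-c}\quad\text{for all }x,
\end{equation}
which bounds the jumps of $H_{n,F}$. After the change of time, every $G$ in the theorem falls under case (a), so
$$
H_{n,F}(x-2a_*)-Cn^{-c}\le H_{n,G}(x)\le H_{n,F}(x+2a_*)+Cn^{-c}.
$$
Together with \eqref{eq:anti}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smle}]
Return to the original time scale, and let $\zeta$ be the H\"older exponent of $f$. Integration by parts gives
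$$
\|\check f_n-f\|\le C\|\tilde F_n-F\|/b_n+Cb_n^\zeta .
$$
By Lemma~\ref{lem:apriori}(i), this is w.o.p.\ at most $n^{-\eta}$ for some $\eta>0$. So Theorem~\ref{thm:general} applies to $G=\check F_n$. With probability $1-O(n^{-c})$, each $q_p^*$ lies between the quantiles of $H_{n,F}$ of orders $p\pm Cn^{-c}$, where orders outside $(0,1)$ give infinite bounds. These quantiles depend only on the design. Conditioning on the design and using the bound on the jumps of $H_{n,F}$ gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:false}}

Let $\mathcal A=[1/5,2/5]$, $\mathcal B=[3/5,4/5]$ and $a(t)=(t-1/5)_+(2/5-t)_+$. Fix a continuous density $\varrho$ supported on $[2,3]$. We use probability densities of the form
\begin{equation}\label{eq:family}
h(s,t)=a(s)a(t)+(t-s)a(s)b(t)+e(s)\varrho(t),\qquad0\le s\le t\le3 .
\end{equation}
Here $b$ is Lipschitz, positive in the interior of $\mathcal B$ and zero elsewhere. The function $e$ is Lipschitz, positive on $[0,2)$ and zero on $[2,3]$. Once the inspections after time 1 are discarded, (A2) holds. The only inner cells with an end point in $\mathcal B$ have their other end point in $\mathcal A$. Write $u=\tilde F-F$.

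\begin{lemma}\label{lem:hump}
Fix a density of the form \eqref{eq:family}. For each sufficiently small $\varepsilon>0$ there are densities $h_n$ of the same form, whose functions $b$ and $e$ are uniformly within $C\varepsilon$ of the given ones, such that for samples of size $n$ under $h_n$,
$$
\int_{\mathcal A}P\{r_n|u(t)|\le x\}\,dt\to0\qquad\text{for every }x .
$$
\end{lemma}

\begin{proof}
{\it Step 1: the densities.}
For a density of the form \eqref{eq:family}, define
$$
D(t)=\frac{g_0(t)}t+\frac{g_1(t)}{1-t}+a(t)\!\int\! b+b(t)\!\int\! a,\qquad\varphi=b/D .
$$
Let $D_0$ and $\varphi_0$ belong to the given density. Put $L=\min\{(r_n\delta)^{1/2},\lambda^{1/6}\}$, so that $L\to\infty$. Choose a multiple $\omega$ of $10\pi$ with $\omega\sim1/(L\delta)$. On $\mathcal B$ prescribe
$$
D=D_0(1+\varepsilon\sin\omega t),\qquad\varphi=\varphi_0(1-\varepsilon\cos\omega t).
$$
On $\mathcal B$, the function $D$ is $em$ plus a fixed smooth multiple of $b$. So these formulas determine $b$ and $e$ there, and leave both unchanged at the ends of $\mathcal B$. Adjust $e$ inside $(1,2)$ to restore total mass one. This defines $h_n$. The bounds in (A2) are uniform in $n$, so Lemmas~\ref{lem:count} and~\ref{lem:apriori} apply.

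\smallskip
{\it Step 2: linearization.}
Put $U=\int au$ and $Y=\int bu$, and define
$$
\mathcal L_0u(t)=D(t)u(t)+a(t)\int a(y)\frac{u(t)-u(y)}{|t-y|}\,dy,\qquad\mathcal Lu=\mathcal L_0u-aY-bU .
$$
If $\phi$ has compact support in $(0,1)$, then $\int\phi(I)u(I)|I|^{-1}\mu(dI)=\int\phi\,\mathcal Lu$, and $Z(\phi)=\sum_i\phi(I_i)/|I_i|$ has mean zero. We insert in \eqref{eq:score} the identity
\begin{equation}\label{eq:expand}
\frac1{\tilde F(I)}=\frac1{|I|}-\frac{u(I)}{|I|^2}+\frac{u(I)^2}{|I|^2\tilde F(I)} .
\end{equation}

For a nonrandom function $\pi$ of the interval, with $|\pi|\le1$, we have w.o.p.
\begin{equation}\label{eq:ulln}
\Big|\sum_i\pi(I_i)u(I_i)-n\int\pi(I)u(I)|I|\,\mu(dI)\Big|\lessapprox\{n\delta E\pi(I_1)^2\}^{1/2}+1 .
\end{equation}
To see this, first replace $u$ by the indicator of a union of $j$ intervals. The rounding and Bernstein argument of Lemma~\ref{lem:count} bounds the left side by $C\{(j\lambda nE\pi^2)^{1/2}+j\lambda\}$, uniformly over such sets. Now integrate over the level sets of $u_+$ and $u_-$, using $\|u\|\le\bar\delta$, $V(u)\le2$ and the Cauchy--Schwarz inequality.

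Every cell with an end point in $\mathcal B$ has length at least $1/5$. Hence \eqref{eq:expand} and \eqref{eq:ulln} give
\begin{equation}\label{eq:pump}
\int s\,d\varphi=nY-nU\int b\varphi+O_p(n^{1/2}).
\end{equation}
They also give, w.o.p.\ and uniformly over $[x,y)\subset\mathcal B$ with $y-x\le\bar\delta$,
\begin{equation}\label{eq:localB}
s(y)-s(x)=Z(\one_{[x,y)})-n\int_x^yD\,(u-U\varphi)+O(\lambda^Cn^{1/6}).
\end{equation}
The uniformity follows by rounding $x$ and $y$ to multiples of $n^{-2}$.

Finally, let $\phi$ be supported in $[1/10,1/2]$ and have Lipschitz constant one. Then $|\int s\,d\phi|\lessapprox n^{1/3}$ and $|Z(\phi)|\lessapprox n^{1/2}$ w.o.p. Consider the last two terms of \eqref{eq:expand}. On an interval with $|I|\le n^{-1/12}$, their product with $\phi(I)$ is $\lessapprox\delta/\langle I\rangle$. Such intervals contribute $\lessapprox n^{7/12}$ in total, both to the sum and to $n\int\phi\,\mathcal Lu$. On the other intervals the quadratic term contributes $\lessapprox n^{1/2}$, and \eqref{eq:ulln} leaves an error $\lessapprox n^{5/12}$. Thus, w.o.p.,
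\begin{equation}\label{eq:weak}
\Big|\int\phi\,\mathcal Lu\Big|\lessapprox\delta n^{-1/12}.
\end{equation}

\smallskip
{\it Step 3: $Y$ determines the local averages of $u$ on $\mathcal A$.}
Here let $k$ be a Lipschitz density supported on $[1/2,1]$. For dyadic $z\in[n^{-1/30},n^{-1/60}]$ put $u_z=k_z*u$. Apply \eqref{eq:weak} to the translates of $k_z(-\,\cdot)$ on a fine grid; their Lipschitz constants are $O(z^{-2})$. This gives $k_z*\mathcal Lu=O(\delta n^{-c})$ on $\mathcal A$.

The functions $a$ and $D$ are Lipschitz near $\mathcal A$, uniformly in $n$, and
$$
\int k_z(y)|u(t-y)-u(t-y+x)|\,dy\le C\min(\bar\delta,|x|/z).
$$
So convolution with $k_z$ commutes with $\mathcal L_0$ on $\mathcal A$ up to an error $O(z\lambda\bar\delta)$. Hence $\mathcal L_0u_z=aY+O(\delta n^{-c})$ on $\mathcal A$.

If a Lipschitz function $w$ attains its minimum over $\mathcal A$ at $t$, then $\mathcal L_0w(t)\le D(t)w(t)$. Also $\mathcal L_0a\le C_2a$ for some constant $C_2$. Apply the first observation to $\pm u_z$ and to $\mathrm{sign}(Y)u_z-|Y|a/C_2$. W.o.p., for all the values of $z$ and all $t\in\mathcal A$,
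\begin{equation}\label{eq:average}
c\,a(t)|Y|-C\delta n^{-c}\le|u_z(t)|\le C|Y|+C\delta n^{-c}.
\end{equation}
Since $U=\int au_z+O(z\bar\delta)$, we also have $|U|\le C|Y|+C\delta n^{-c}$.

\smallskip
{\it Step 4: $|Y|\ge c\delta/L$ with probability tending to one.}
It suffices to argue on the event $|Y|\le\delta/L$, on which $|U|\le C\delta/L$. Let $t\in\mathcal B$ be at distance at least $\bar\delta$ from its ends. For $|r|\le\lambda^4$ define
$$
\Psi_t(r)=\frac1\delta\int_t^{t+\delta r}D,\qquad
V_t(r)=\delta Z(\one_{[t,t+\delta r)})+n\delta\int_t^{t+\delta r}D(y)(y-t)\,dy,
$$
where $\one_{[t,t+\delta r)}$ means $-\one_{[t+\delta r,t)}$ if $r<0$. The Lipschitz constant of $\varphi$ is $O(\omega)$, so \eqref{eq:localB} becomes
$$
\delta s(t+\delta r)-\delta s(t)=V_t(r)-\Phi_t(r)+O(r^2/L^2)+o(1),
$$
where
$$
\Phi_t(r)=n\delta\int_t^{t+\delta r}D(y)\{\tilde F(y)-t-U\varphi(t)\}\,dy .
$$
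As a function of $\Psi_t(r)$, $\Phi_t(r)$ is convex. It is linear between the two jumps of $\tilde F$ adjacent to $t$, and these lie within $\bar\delta$ of $t$. Since $s\ge0$, with equality at those jumps,
$$
\inf_x\sup_{|r|\le\lambda^4}\{x\Psi_t(r)-\Phi_t(r)-\delta s(t+\delta r)\}=0 .
$$
It follows that $\xi_n^-(t)-o(1)\le\delta s(t)\le\xi_n^+(t)+o(1)$ uniformly in $t$, where
$$
\xi_n^\pm(t)=\inf_x\sup_{|r|\le\lambda^4}\{x\Psi_t(r)-V_t(r)\pm Cr^2/L^2\}.
$$
These variables do not involve the NPMLE, and we study them unconditionally.

The random part of $V_t$ is a centered empirical process indexed by intervals. Its supremum over $|r|\le j$ has eighth moment at most $Cj^4$ for $j\ge1$ \citep[Theorem 2.14.1]{VW96}. Summing over unit ranges of $r$ shows that $\sup_r\{cr^2-V_t(r)\}$ has a uniformly bounded third moment, for small $c$. Taking $x=0$, the same is true of $\xi_n^\pm(t)\ge0$. This bound also confines the relevant $x$ and $r$ in the definition of $\xi_n^\pm(t)$ to sets that are bounded in probability.

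Since $\omega\delta\to0$, $D$ is asymptotically constant on the scale $\delta$. Along any subsequence on which $D(t)\to D_*$, the functional central limit theorem gives $V_t(r)\to D_*^{1/2}\mathbb Z(r)+D_*r^2/2$ in distribution on compacta. The limits at distinct points $t$ are independent, because no cell has both end points in $\mathcal B$. By Brownian scaling, $\xi_n^\pm(t)/D(t)^{1/3}$ converges at distinct points to independent copies of
$$
\xi=\inf_x\sup_r\{xr-\mathbb Z(r)-r^2/2\}.
$$
We have $\xi>0$ almost surely, since $\mathbb Z(r)+r^2/2$ takes negative values on both sides of zero. The moment bound gives convergence of the means and covariances, and $E\{\xi_n^+(t)-\xi_n^-(t)\}\to0$.

Now $\varphi'/\omega=\varepsilon\varphi_0\sin\omega t+O(1/\omega)$. The two end pieces of $\mathcal B$ are negligible by Lemma~\ref{lem:apriori}(ii). Dominated convergence and Chebyshev's inequality therefore give, on the event under consideration,
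$$
\frac\delta\omega\int s\,d\varphi=\varepsilon\,E\xi\int_{\mathcal B}\varphi_0D_0^{1/3}(1+\varepsilon\sin\omega t)^{1/3}\sin\omega t\,dt+o_p(1).
$$
The integral has a positive limit, because $\int_0^{2\pi}(1+\varepsilon\sin y)^{1/3}\sin y\,dy>0$. As $\omega/\delta\sim n\delta/L$, we get $\int s\,d\varphi\ge cn\delta/L$. On the other hand, \eqref{eq:pump} and the bound on $U$ give $\int s\,d\varphi\le Cn|Y|+o_p(n\delta/L)$. The claim follows.

\smallskip
{\it Step 5: from local averages to values.}
We use the Hellinger bound
\begin{equation}\label{eq:hell}
\int\{\tilde F(I)^{1/2}-|I|^{1/2}\}^2\mu(dI)=O_p(\delta^2\lambda^{1/3}).
\end{equation}
This is the rate of \cite{GG99}; we check that it holds uniformly in $h_n$. Theorem 7.4 of \cite{vdG00} states the following. Suppose that $\Lambda(x)\ge x$ bounds the $L_2(\mu)$ bracketing entropy integral of the functions $[\{\mathbb F(I)+|I|\}/2]^{1/2}$, and that $\Lambda(x)/x^2$ is nonincreasing. Then the Hellinger error exceeds $x$ with probability at most $C\exp(-nx^2/C^2)$ whenever $\sqrt n\,x^2\ge C\Lambda(x)$, where $C$ is universal.

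Bounded monotone functions are covered by $\exp(C/y)$ brackets of $L_2$ size $y$ \citep[Theorem 2.7.5]{VW96}. On outer cells we apply this to the square roots themselves. On inner cells we apply it to $\mathbb F$. If a bracket has width $w$, the resulting bracket for the square root has squared width at most $C\min[1,\{w(l)+w(r)\}^2/(r-l)]$. Its integral is at most $Cy^2\log(1/y)$ for small $y$. So we may take $\Lambda(x)=Cx^{1/2}\{1+\log(1/x)\}^{1/4}$, and \eqref{eq:hell} follows.

Let $\mathcal A_0$ be a compact subinterval of the interior of $\mathcal A$. Since $\sum_zk_z(y)\le C/y$, Jensen's inequality and \eqref{eq:hell} give
$$
\sum_z\int_{\mathcal A_0}(u-u_z)^2=O_p(\delta^2\lambda^{1/3}).
$$
There are at least $c\lambda$ values of $z$, so the smallest term is $O_p(\delta^2\lambda^{-2/3})=o_p(\delta^2/L^2)$. By \eqref{eq:average} and Step 4, $|u|\ge c\delta/L$ on $\mathcal A_0$ outside a set of measure $o_p(1)$. Since $r_n\delta/L\to\infty$ and $\mathcal A_0$ is arbitrary, the lemma follows.
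\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:false}]
Apply Lemma~\ref{lem:hump} repeatedly. This gives densities $h^{(j)}$ of the form \eqref{eq:family} and sample sizes $n_1<n_2<\cdots$ such that, under $h^{(j)}$,
$$
\int_{\mathcal A}P\{r_{n_j}|\tilde F_{n_j}(t)-t|\le j\}\,dt\le2^{-j}.
$$
Choose the successive values of $\varepsilon$ so small that three conditions hold: $h^{(j)}$ converges uniformly, $e$ stays bounded away from zero on $[0,1]$, and the limit $h$ is within $2^{-j}/n_j$ of $h^{(j)}$ in $L_1$. Then $h$ is a continuous density satisfying (i).

Samples of size $n_j$ under $h$ and under $h^{(j)}$ are within $2^{-j}$ in total variation. So the displayed integral is at most $2^{1-j}$ under $h$. Summing over $j$ shows that the integrand tends to zero for almost every $t\in\mathcal A$, which is (ii).
\end{proof}

\end{document}
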